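# Greedy Requests for Disaster Relief Resources: A Unit-by-Unit Proof of the Performance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relief agency must decide how much of each resource to request before it knows future demands. Zhang, Zhao, Fang, and Chen (2023) approximate this decision by sampling and solve the sampled problem greedily. Their main guarantee is that the greedy request loses at most the value of one unit of a critical resource. Their proof passes through the concavity of an objective defined on real quantities and the optimum of a continuous relaxation. We give a short proof that needs neither. Once demands are split into units, every requested unit is worth at least a common price per unit of capacity, and every other unit is worth at most that price. Summing these comparisons gives the guarantee, with strict inequality, for the original algorithm with arbitrary ties. The comparison is the classical multiplier argument of Everett and Fox. The same splitting reduces the accompanying consistency theorem to the convergence of finitely many bounded averages.

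## 1. Introduction

Relief supplies take time to arrive, and demands accumulate while a shipment is on its way. An agency with limited transportation capacity must therefore weigh the demands it has seen against those it expects. Zhang et al. (2023) call this the proactive resource request problem. They generate demand scenarios with a learned model, form a sample average approximation (SAA), and solve it with a greedy algorithm.

Three theorems support their method. The SAA is consistent (Theorem 1), it is NP-hard (Theorem 2), and the greedy solution is within the value of one unit of its optimum (Theorem 3). We regard Theorem 3 as the main theorem, since it is the guarantee for the algorithm they propose.

Requests are integers, yet the original proofs of Theorems 1 and 3 work with real quantities. They first show that the objective is continuous, piecewise linear, monotone, and concave. Theorem 3 is then obtained by rounding a fractional optimum. Theorem 1 is obtained from dominated convergence and a uniform law of large numbers on a compact box.

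We remove the passage to real quantities. The objective is a sum of unit values, and the slopes ranked by the algorithm are those same values. The main theorem then follows from a direct comparison of the greedy request with any other request. We keep the original numbering and prove all three theorems. The proofs of Theorems 1 and 3 rely on no cited result.

## 2. Related Work

### 2.1. Greedy Allocation under One Capacity Constraint

There are two classical ways to analyze allocation in order of value per unit of weight. The first solves a fractional problem and rounds its solution (Dantzig 1957; Kellerer et al. 2004, Section 2.2). Zhang et al. (2023) take this route. A recent instance is Proposition 3 of Pawlewicz (2026), which analyzes a greedy solution of the multiple-choice knapsack problem through concave interpolation and an exchange argument in the relaxation.

The second uses a multiplier. Everett (1963) observed that a maximizer of value minus priced resource consumption is optimal for the resources it consumes. Fox (1966) used Lagrangian analysis to show that incremental allocation produces undominated solutions. These two papers are the closest to our argument, and inequality (8) below is Everett's inequality for the present objective. Comparing the efficiencies of items inside and outside a greedy prefix is also standard in work on knapsack algorithms (e.g., Polak et al. 2021).

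### 2.2. Sample Average Approximation

Zhang et al. (2023) derive consistency from general results of Shapiro (2003). For a finite feasible set, the ordinary strong law of large numbers suffices (Kleywegt et al. 2002). We apply that observation to unit values. For completeness we include the fourth-moment proof of the bounded strong law, usually attributed to Cantelli (see Billingsley 1995, Section 6).

Our task is thus to show that these elementary ideas apply directly to the model and algorithm of Zhang et al., with their batched demands, pooled samples, repeated kinks, and final rounding.

## 3. Problem Formulation

There are $K$ resource types. One unit of type $k$ consumes capacity $w_k>0$, and the available capacity is $W>0$. A request is a vector $\mathcal X=(x_1,\dots,x_K)$ of nonnegative integers. It is *feasible* if $w\cdot\mathcal X=\sum_k w_kx_k\le W$.

The net demands for type $k$ form a random finite sequence $\tilde Q_k=\langle(t_j,q_j)\rangle_j$, possibly empty. The quantities $q_j$ are positive integers. The arrival times satisfy $T_-\le t_1\le t_2\le\dots\le T_+$, where $T_-$ is the time of the disaster and $T_+$ is the delivery time. Sequences of different types may be dependent.

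Serving one unit demanded at time $t$ from this delivery, rather than at a later time $\xi_k>T_+$, saves

$$
B^k(t)=e^{\phi-bc_kt}\left(e^{bc_k\xi_k}-e^{bc_kT_+}\right),\qquad b,c_k>0. \tag{1}
$$

For Theorems 1 and 3 we use only that $B^k$ is positive and nonincreasing.

Demands are served in order of arrival. Let $J\ge0$ be the largest index with $q_1+\dots+q_J\le x$. Then $x$ units of type $k$ save

$$
g_k(x,\tilde Q_k)=\sum_{j\le J}q_jB^k(t_j)+\Big(x-\sum_{j\le J}q_j\Big)B^k(t_{J+1}), \tag{2}
$$

where the last term is omitted if all demands are met.

**Definition 1 (Request Problem and Its SAA).** Let $(\tilde Q_1^{(\psi)},\dots,\tilde Q_K^{(\psi)})$, $\psi=1,\dots,\Psi$, be independent samples of the net demands, and put

$$
\mathcal G(\mathcal X)=E\sum_kg_k(x_k,\tilde Q_k),\qquad
\mathcal G^\Psi(\mathcal X)=\frac1\Psi\sum_{\psi=1}^\Psi\sum_kg_k(x_k,\tilde Q_k^{(\psi)}).
$$

The request problem maximizes $\mathcal G$ over feasible requests, and its SAA maximizes $\mathcal G^\Psi$. Their optimal values are $\pi^*$ and $\Pi^*_\Psi$, respectively.

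## 4. Solution Method

We first rewrite the objective in terms of units. We then treat the sampling step and the greedy step in turn.

### 4.1. Conversion to Unit Values

Split each demand of quantity $q$ into $q$ unit demands with the same arrival time, and number the units of each type in order of arrival. Let $v_k(n)=B^k(t)$, where $t$ is the arrival time of the $n$-th unit of type $k$. Let $v_k(n)=0$ if there is no such unit. Later units arrive no earlier, so

$$
B^k(T_-)\ge v_k(1)\ge v_k(2)\ge\dots\ge0. \tag{3}
$$

Equation (2) is the sum $v_k(1)+\dots+v_k(x)$ with its terms grouped by demand. Writing $\bar v_k(n)$ for the average of $v_k(n)$ over the $\Psi$ samples, we obtain

$$
\mathcal G(\mathcal X)=\sum_k\sum_{n=1}^{x_k}Ev_k(n),\qquad
\mathcal G^\Psi(\mathcal X)=\sum_k\sum_{n=1}^{x_k}\bar v_k(n). \tag{4}
$$

We identify a request with the set of units $(k,n)$ for which $1\le n\le x_k$. In the SAA, unit $(k,n)$ has weight $w_k$ and value $\bar v_k(n)$.

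### 4.2. Consistency of the SAA

Only finitely many units can belong to a feasible request. By (4), consistency is therefore a statement about finitely many bounded averages.

**Theorem 1.** *With probability one, $|\Pi^*_\Psi-\pi^*|\to0$ as $\Psi\to\infty$.*

*Proof.* See Appendix A.

### 4.3. The Greedy Algorithm and Its Guarantee

The next theorem motivates the use of a heuristic and is not needed afterward. As in the original reduction, the savings $B^k(t_j)$ are treated as numerical input data.

**Theorem 2.** *The SAA problem is NP-hard.*

*Proof.* See Appendix B.

Now fix any $\Psi$ samples. For type $k$, collect the cumulative quantities $q_1+\dots+q_j$, $j\ge1$, from all samples. Sort them, keeping repetitions, as

$$
s_1^k\le s_2^k\le\dots\le s^k_{M^k},
$$

and put $s^k_0=0$. These numbers are the *kinks*.

The *slope* $\bar B^k_i$ is the sample average of $B^k(t)$, where $t$ is the time at which the cumulative quantity first reaches $s_i^k$. A sample that never reaches $s_i^k$ contributes zero. In our notation this definition reads

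$$
\bar B_i^k=\bar v_k(s_i^k). \tag{5}
$$

**Algorithm 1** (the greedy algorithm of Zhang et al. 2023).

1. Rank all slopes in nonincreasing order of $\bar B^k_i/w_k$, breaking ties arbitrarily.
2. For $\rho\ge0$, let $I_k(\rho)$ count the type $k$ slopes among the first $\rho$. Let $\mathcal X(\rho)$ be the request with coordinates $s^k_{I_k(\rho)}$.
3. Find the first index $\rho_W$ with $w\cdot\mathcal X(\rho_W)\ge W$. Let $k^\circ$ be the type of the slope in that position, and let $I^\circ=I_{k^\circ}(\rho_W)$.
4. Replace coordinate $k^\circ$ of $\mathcal X(\rho_W)$ by the largest integer for which the capacity constraint holds. Return the resulting request $\mathcal X^g$.

As in the original theorem, we suppose that $\rho_W$ exists. If it does not, the request $(s^k_{M^k})_k$ is feasible and meets every demand in every sample, so it is optimal.

**Proposition 1.** *The slopes $\bar B_i^k$ are positive and nonincreasing in $i$. Moreover, $\bar v_k(n)=\bar B^k_i$ for $s^k_{i-1}<n\le s^k_i$, and $\bar v_k(n)=0$ for $n>s^k_{M^k}$.*

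*Proof.* Monotonicity follows from (3) and (5). Positivity holds because the sample that supplied $s_i^k$ has at least that many units. If $s^k_{i-1}<n\le s^k_i$, no cumulative quantity lies in $[n,s_i^k)$. Hence, in each sample, units $n$ and $s^k_i$ belong to the same demand or are both absent. Finally, no sample has more than $s^k_{M^k}$ units. ∎

We can now prove the main theorem. Write $\Pi_\Psi^g=\mathcal G^\Psi(\mathcal X^g)$.

**Theorem 3.** *The request $\mathcal X^g$ is feasible, and $\Pi^g_\Psi>\Pi^*_\Psi-\bar B^{k^\circ}_{I^\circ}$.*

*Proof.* Put $\lambda=\bar B^{k^\circ}_{I^\circ}/w_{k^\circ}>0$. Permuting equal slopes of one type changes no count $I_k(\rho)$, so we may assume that the slopes of each type are ranked in order of $i$. Passing slope $\bar B^k_i$ in the ranking then adds the units $(k,n)$ with $s^k_{i-1}<n\le s^k_i$, if there are any. By Proposition 1, each has value $\bar B^k_i$.

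Since $w\cdot\mathcal X(\rho_W-1)<W\le w\cdot\mathcal X(\rho_W)$, Step 4 can only remove units added at position $\rho_W$. It leaves a feasible request with

$$
W-w\cdot\mathcal X^g<w_{k^\circ}. \tag{6}
$$

Units at position $\rho_W$ have value-to-weight ratio $\lambda$. Earlier units have ratio at least $\lambda$, later units have ratio at most $\lambda$, and units beyond the last kink have value zero. Thus

$$
\bar v_k(n)\ge\lambda w_k\quad(n\le x_k^g),\qquad
\bar v_k(n)\le\lambda w_k\quad(n>x_k^g). \tag{7}
$$

Now change $\mathcal X^g$ into any feasible request $\mathcal X$. By (4) and (7), each added unit gains at most $\lambda$ times its weight, and each removed unit loses at least $\lambda$ times its weight. Together with (6), this gives

$$
\mathcal G^\Psi(\mathcal X)-\mathcal G^\Psi(\mathcal X^g)
\le\lambda\,(w\cdot\mathcal X-w\cdot\mathcal X^g)
<\lambda w_{k^\circ}=\bar B^{k^\circ}_{I^\circ}. \tag{8}
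$$

Taking $\mathcal X$ optimal completes the proof. ∎

## 5. Evaluation

### 5.1. Strength of the Guarantee

Theorem 3 has the algorithm and the error term of the original statement, and its inequality is strict. It allows real weights and capacities, repeated kinks, and arbitrary ties. The following standard knapsack example shows that the coefficient of the error term cannot be reduced.

**Example 1.** Let $\Psi=1$, $W=1$, and $0<\delta<1/2$. Take two types with one unit demand each. Give the first weight $\delta$ and saving $2\delta$, and the second weight $1$ and saving $1$. Appendix B shows that (1) can produce any positive savings. The algorithm returns $(1,0)$, whereas $(0,1)$ is optimal. The loss is $1-2\delta$, and $\bar B^{k^\circ}_{I^\circ}=1$.

### 5.2. Comparison with the Original Proofs

| Step | Zhang et al. (2023) | This paper |
|---|---|---|
| Structure of the objective | One-sided limits at the kinks, then concavity through a minimum of affine functions | The sum (4) |
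| Meaning of the slopes | One-sided derivatives | Unit values (Proposition 1) |
| Greedy guarantee | Optimality of a fractional solution, then rounding | The comparison (8) |
| Consistency | Dominated convergence and two results of Shapiro (2003) | Finitely many bounded averages |

The original proof states the optimality of the fractional solution as a consequence of concavity. Verifying it requires an exchange or multiplier argument of its own. We apply such an argument directly to integer requests, so the construction and analysis of the relaxation disappear.

## 6. Discussion and Conclusion

### 6.1. Contributions

The complete proof of the greedy guarantee consists of identity (4), Proposition 1, and the comparison (6)–(8). It uses only finite sums and inequalities. Identity (4) also gives consistency, both for the basic model and for its extension with random delivery times and holding costs (Appendix C).

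### 6.2. Implications

Inequality (8) shows that $\mathcal X^g$ is optimal among requests that use no more capacity than it does. If all weights are equal, (6) implies that no feasible request uses more. We thus recover the classical fact that greedy allocation is exact for equal weights. This case includes the main experiments of Zhang et al. (2023), in which $w_1=w_2=w_3=1$.

### 6.3. Limitations

Our proof is simpler than the original, which is the only earlier proof of this theorem that we know. It also omits steps that any proof through the fractional relaxation must carry out. We do not claim to have simplified the multiplier argument of Everett (1963) and Fox (1966) itself. Specializing that argument to this model leads to the same inequality (8). Our contribution is the short reduction that makes this inequality sufficient.

## Appendix A. Proof of Theorem 1

A feasible request has $x_k\le W/w_k$. By (4), the two objectives differ at every feasible request by at most

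$$
\varepsilon_\Psi=\sum_k\sum_{1\le n\le W/w_k}\big|\bar v_k(n)-Ev_k(n)\big|.
$$

Hence $|\Pi_\Psi^*-\pi^*|\le\varepsilon_\Psi$. It remains to show that each of these finitely many terms tends to zero almost surely.

Let $Z_1,\dots,Z_m$ be independent, with mean zero and $|Z_i|\le L$. In the expansion of $(\sum_iZ_i)^4$, a product has mean zero whenever some index occurs exactly once. There are $m+3m(m-1)$ other products, so

$$
E\Big[\Big(\frac1m\sum_{i=1}^mZ_i\Big)^4\Big]\le\frac{3L^4}{m^2}. \tag{9}
$$

By (3), this applies to $\bar v_k(n)-Ev_k(n)$ with $m=\Psi$ and $L=B^k(T_-)$. The sum over $\Psi$ of the fourth powers of these differences therefore has finite expectation. It is finite almost surely, and its terms then tend to zero. ∎

## Appendix B. Proof of Theorem 2

The 0–1 knapsack problem maximizes $\sum_kp_kx_k$ subject to $\sum_kw_kx_k\le W$ and $x_k\in\{0,1\}$, for positive integers $p_k,w_k,W$. It is NP-hard, since it contains the subset sum problem (Karp 1972). Zhang et al. (2023) also reduce from a knapsack problem.

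Take $\Psi=1$, give each type a single unit demand at time $T_+$, and set

$$
\xi_k=T_++\frac{\log(1+p_ke^{-\phi})}{bc_k}.
$$

Then $B^k(T_+)=p_k$, and the SAA objective is $\sum_kp_k\min\{x_k,1\}$. Its optimal value equals that of the knapsack instance. ∎

## Appendix C. Model Extension

Zhang et al. (2023) also consider a random delivery time $T_+\in[T_-,\min_k\xi_k)$ and a holding cost $h_k$ for each surplus unit of type $k$. The SAA uses the first $\Upsilon$ terms of a sequence of independent copies $T_+^{(\upsilon)}$ of $T_+$. Given these times, it independently draws $\Psi$ demand samples for each of them.

**Theorem 4.** *In the extended model, the optimal SAA value converges almost surely to the true optimal value as $\Upsilon,\Psi\to\infty$.*

*Proof.* Give an absent unit the value $v_k(n)=-h_k$ instead of zero. Then (4) still holds, with $\bar v_k(n)$ averaged over all $\Upsilon\Psi$ samples, and $|v_k(n)|\le L$ for a constant $L$. As in Appendix A, it suffices to prove that $\bar v_k(n)\to Ev_k(n)$ for each fixed unit.

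Put $\mu(T_+)=E[v_k(n)\mid T_+]$, and let $A_\Upsilon$ be the average of $\mu(T_+^{(\upsilon)})$ over $\upsilon\le\Upsilon$. By the argument following (9), $A_\Upsilon\to Ev_k(n)$ almost surely.

Given the delivery times, $\bar v_k(n)-A_\Upsilon$ is an average of $\Upsilon\Psi$ independent centered variables bounded by $2L$. By (9), its fourth moment is at most $48L^4/(\Upsilon\Psi)^2$, which is summable over all pairs $(\Upsilon,\Psi)$. Almost surely, therefore, for every $\eta>0$ only finitely many pairs have $|\bar v_k(n)-A_\Upsilon|>\eta$. This gives the joint limit. ∎
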